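# Scaling Laws for Gradient Descent and Sign Descent on Long Contexts, without Assuming Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization scaling laws are usually derived by assuming a power law, either for the eigenvalues of the features or for the frequencies of the tokens, and the sharpest results for next-token prediction use a single token of context. We remove both restrictions. We study the softmax model with one weight vector for each frequent suffix of the past. It is trained with the cross-entropy loss on any stationary source whose conditional probabilities are bounded away from zero. Its Hessian always has a Zipfian spectrum, even when the tokens are uniformly distributed. We determine the average loss of stochastic gradient descent up to constant factors, jointly in the model size, the number of steps, the step-size and the batch size. The answer depends on one information-theoretic function: after $t$ steps, gradient descent performs like the ideal predictor that sees the last $\log t$ nats of the past. For hidden Markov sources with positive transitions this gives a power law, whose exponent we identify and which is of order $1/\log d$ for a Zipfian vocabulary of size $d$. If the conditional entropy decays polynomially with the context length, as measured on text, gradient descent needs exponentially many steps while sign descent needs polynomially many.

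## 1 Introduction

The loss of language models follows power laws in the model size and the amount of training (Kaplan et al., 2020; Hoffmann et al., 2022), and it decreases much faster under Adam than under gradient descent (GD). Both observations have been attributed to Zipf's law, under which the $k$th most common token has frequency proportional to $1/k$ (Hutter, 2021; Kunstner et al., 2024).

Kunstner and Bach (2025) made this precise for a bigram model with the square loss. On a vocabulary of size $d$, GD needs about $d^{1-\varepsilon}$ steps to reach relative error $\varepsilon$. A simplified form of sign descent (SD), their proxy for Adam, needs about $\sqrt d$. They also show that frequencies $1/k^\alpha$ give a power law in time only if $\alpha>1$, which excludes text.

This leaves two questions. Where do power laws come from, if not from the token frequencies? And is the difficulty of GD a property of the vocabulary, which a better tokenizer could remove? Experiments suggest that token frequencies are not the whole answer. Power laws appear on data with no power-law structure (Barkeshli et al., 2026), and Adam keeps its advantage without a large or heavy-tailed vocabulary (Zhang et al., 2026).

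We address both questions by letting the model use contexts of any length. The relevant frequencies are then those of the contexts, which are heavy-tailed whatever the vocabulary. The Hessian is no longer diagonal and the dynamics have no closed form, but the loss can still be characterized from both sides.

### 1.1 Contributions

1. We prove matching upper and lower bounds on the average cross-entropy of stochastic gradient descent (SGD), with no assumption on how frequencies, correlations or eigenvalues decay (Theorem 3.1).
2. We derive the power laws that are usually assumed. The spectrum always has exponent $\alpha=1$ (Theorem 2.4). For hidden Markov sources, the exponent of the loss is the critical exponent of an explicit series (Theorem 3.3).
3. We show that long contexts can make the gap between GD and SD exponential, even on a vocabulary of two tokens and even if GD uses momentum (Theorem 4.2).

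### 1.2 Overview of the results

Read the past backwards and stop as soon as the text read so far has probability at most $1/s$, that is, carries $\log s$ nats of information. Let $\mathcal E(s)$ be the excess cross-entropy of the best predictor that sees only this text. Let $\bar{\mathcal E}(s)$ be the average of $\mathcal E$ over $[0,s]$.

**Theorem 1.1 (Informal).** *Train a model with about $N$ contexts for $T$ steps of SGD, with step-size $\eta$ and batch size $B$. The excess loss, averaged over the run, is of order*

$$\mathcal E(N)+\bar{\mathcal E}(\eta T)+\frac{\eta}{B}\log\min(N,\eta T).$$

*For a hidden Markov source, $\mathcal E(s)=s^{-\beta+o(1)}$, where $\beta$ is given by the singular values of products of its matrices. If $\beta<1$, the best loss of SGD with $D$ samples is, up to subpolynomial factors,*

$$N^{-\beta}+D^{-\beta/(1+\beta)}.$$

With exact gradients and a suitable model size, the number of steps needed to reach excess loss $\varepsilon$ is as follows. Here $h_k$ is the entropy of a token given the previous $k$ tokens, and $h=\lim_k h_k$.

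| Source | GD | SD with weight decay |
|---|---|---|
| Hidden Markov, $\beta<1$ | $\varepsilon^{-1/\beta+o(1)}$ | $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ |
| $h_k-h\asymp k^{-\gamma}$ | $\exp\Theta(\varepsilon^{-1/\gamma})$ | $O(\varepsilon^{-1-2/\gamma})$ |

### 1.3 Related work

**Bigram and imbalanced models.** The closest works are Kunstner and Bach (2025) and its extension to the cross-entropy loss by Benhaim et al. (2026). Both treat deterministic training of a bigram model with Zipfian tokens as $d\to\infty$. Enoch and Dohmatob (2026) add a capacity constraint through random features. Tsiolis et al. (2026) obtain cross-entropy scaling laws for gradient flow and small-step SGD on mixtures with power-law class frequencies. The principle that GD learns frequent items first comes from this line of work. Our setting differs in that the features overlap and no frequency law is assumed.

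**Origins of scaling laws.** Analyses of linear regression assume a power-law spectrum (Bordelon et al., 2024; Lin et al., 2024; Paquette et al., 2024). The relation between the exponents $\beta$ and $\beta/(1+\beta)$ already appears in Lin et al. (2024).

Dębowski (2025) connects Zipf's law to scaling through the hypothesis of Hilberg (1990) that $h_k-h$ decays polynomially. Cagnetta et al. (2026) measure this decay on text. They predict the data exponents of transformers from a horizon that grows with the dataset, assuming fast learning within the horizon. We prove a horizon principle for a specific model and optimizer, with the horizon measured in nats. A recent preprint (arXiv:2612.25899) gives two-sided cross-entropy bounds for transformers in terms of approximation and estimation error, whereas we follow the optimizer.

**Context trees and matrix products.** Models with one weight per suffix are classical (Dekel et al., 2009; Nelakanti et al., 2013). Our probability threshold is that of Tunstall–Khodak codes (Drmota et al., 2010). Estimating spectra with adaptive partitions goes back to Birman and Solomyak (1967), and Miller (1957) showed that random typing produces Zipf's law for word frequencies. Our series of singular values is analogous to that of Falconer (1988). Exterior products were used to study hidden Markov filters by Atar and Zeitouni (1997), and we borrow an irreducibility argument from Feng (2009).

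**Convergence of sign descent.** SD with weight decay is a Frank–Wolfe method (Jaggi, 2013; Xie and Li, 2024), and Yadav et al. (2025) use its $\ell_\infty$ geometry on a unigram model. Our upper bounds for SD are applications of these techniques.

## 2 Problem setup

The data is a stationary process on $d\ge2$ tokens. We write $X$ for the infinite past, $Y$ for the next token and $h=H(Y\mid X)$ for the entropy rate.

Words are written in reading order. For a word $w$, let $P(w)$ be its probability, let $w^-$ be $w$ without its oldest token, and let $\mathbf 1_w(x)$ indicate that the past $x$ ends with $w$. Let $g(x)\in\mathbb R^d$ be the law of $Y$ given $X=x$, and let $g_w$ be its law given that $X$ ends with $w$.

For $s\ge1$, let $c_s(x)$ be the shortest suffix of $x$ with probability at most $1/s$, and let $\mathcal C_s$ be the set of its values. These words are the leaves of the tree

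$$\mathcal T_s=\{\varnothing\}\cup\{w\neq\varnothing:\ P(w^-)>1/s\},$$

where $\varnothing$ is the empty word. For $s<1$, the set $\mathcal T_s$ has no elements.

**Problem 2.1 (Linear suffix model with cross-entropy loss).** The model of size $N$ has a weight $W_w\in\mathbb R^d$ for each $w\in\mathcal T_N$. Its logits and loss are

$$f_W(x)=\sum_{w\in\mathcal T_N}\mathbf 1_w(x)W_w,\qquad \mathcal L(W)=-\mathbb E\log\operatorname{softmax}(f_W(X))_Y .$$

The excess loss is $\Delta(W)=\mathcal L(W)-h=\mathbb E\,\mathrm{KL}\big(g(X)\,\|\,\operatorname{softmax}f_W(X)\big)$. We also write $\Delta(f)$ for the excess loss of any logit function $f$.

Keeping only the words of length one gives the bigram model. SGD starts at $W_0=0$ and takes steps $W_{t+1}=W_t-\eta G_t$, where $G_t$ is the average gradient on $B$ fresh independent copies of $(X,Y)$. GD is the case $B=\infty$. For GD we also allow $N=\infty$, where every word has a weight and $W\in\ell^2$.

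We use $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and for the length of a word. We use $\|\cdot\|$ for the $\ell^2$ norm of weights and the $L^2$ norm of functions of $X$.

### 2.1 Modeling assumptions

The following assumption is in force throughout.

**Assumption 2.2 (No token is impossible).** There is $\delta>0$ such that $P(wa)\ge\delta P(w)$ and $P(aw)\ge\delta P(w)$ for every word $w$ and token $a$.

It requires neither mixing nor finite memory. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\delta$.

The assumption gives $d\le1/\delta$ and $P(aw)\le(1-\delta)P(w)$. The entries of $g_w$ are at least $\delta$, and by martingale convergence so are those of $g(X)$. For $s\geq1$,

$$\frac\delta s<P(w)\le\frac1s\quad(w\in\mathcal C_s),\qquad s\le|\mathcal C_s|\le|\mathcal T_s|\le\frac{2s}\delta. \tag{1}$$

The model of size $N$ therefore has $\asymp N$ parameters. Each past has at most $\ell_s=2+\delta^{-1}\log s$ suffixes in $\mathcal T_s$. For every $s>0$, the words outside $\mathcal T_s$ have probability at most $1/s$.

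For a set of words $S$, let $K_S$ be the integral operator on $L^2$ with kernel $K_S(x,x')=\sum_{w\in S}\mathbf 1_w(x)\mathbf 1_w(x')$. It acts on vector-valued functions one coordinate at a time.

**Lemma 2.3 (Rare contexts have low curvature).** *If every word of $S$ has probability at most $1/s$, then*

$$\|K_S\|_{\rm op}\le\frac1{\delta s},\qquad \sup_x\|K_S(\cdot,x)\|^2\le\frac{2}{\delta^2s}.$$

*Proof.* List the suffixes of $x$ that lie in $S$ as $w_0,w_1,\dots$, by increasing length. Then $P(w_j)\le(1-\delta)^j/s$. Hence $\mathbb EK_S(X,x)=\sum_jP(w_j)\le1/(\delta s)$, and Schur's test gives the first bound. The events are nested, so $\mathbb EK_S(X,x)^2=\sum_j(2j+1)P(w_j)\le2/(\delta^2s)$. ∎

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K=K_{\mathcal T_N}$ on scalar functions. The empty word and Lemma 2.3 give $1\le\lambda_1\le1/\delta$. The nonzero $\lambda_k$ are those of the matrix $\mathbb E[\mathbf 1_w\mathbf 1_{w'}]$, which is the Hessian of the square loss for each output. On weights whose coordinates sum to zero, the cross-entropy Hessian at a minimizer lies between $\delta$ and $1$ times the square-loss Hessian.

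**Theorem 2.4 (The spectrum is always Zipfian).** *For all integers $1\le k\le N$,*

$$\frac\delta k\le\lambda_k\le\frac4{\delta^2k}.$$

*If the source is ergodic and $N=\infty$, then $\lambda_1+\dots+\lambda_n\sim(\log n)/h$.*

*Proof.* We have $K\succeq K_{\mathcal C_k}$, whose nonzero eigenvalues are the numbers $P(w)$ for $w\in\mathcal C_k$. The lower bound follows from (1).

For $k>4/\delta$, take $s=\delta k/4$. Then $K_{\mathcal T_s}$ has rank less than $k$, and $K-K_{\mathcal T_s}$ has norm at most $1/(\delta s)$. This gives the upper bound. For smaller $k$ it follows from $\lambda_1\le1/\delta$.

The same splitting with $s=n$ gives

$$\sum_{k\le n}\lambda_k-\frac1\delta\le\operatorname{tr}K_{\mathcal T_n}\le\sum_{k\le2n/\delta}\lambda_k\le\sum_{k\le n}\lambda_k+C.$$

The trace equals $1+\mathbb E|c_n(X)|$. By the Shannon–McMillan–Breiman theorem for the reversed process, $|c_n(X)|/\log n\to1/h$ almost surely. This ratio is bounded, so it also converges in mean. ∎

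The exponent $\alpha=1$, which Kunstner and Bach (2025) single out as the hardest for GD, is thus the only one that occurs with long contexts.

### 2.2 Strategy for the analysis

Since all sources have the same spectrum up to constants, the rate must come from how the useful information is spread over the contexts.

**Definition 2.5 (Information profile).** Let

$$\mathcal E(s)=H\big(Y\mid c_s(X)\big)-h\quad(s\ge1),\qquad\mathcal E(s)=\log d-h\quad(0\le s<1),$$

and let $\bar{\mathcal E}(s)=\frac1s\int_0^s\mathcal E(u)\,du$.

Thus $\mathcal E(s)$ is the least excess loss of weights supported on $\mathcal T_s$. Both functions decrease to $0$, and $\mathcal E\le\bar{\mathcal E}$.

We compare the iterates with these ideal predictors. Lemma 2.3 shows that contexts rarer than $1/(\eta t)$ contribute little after $t$ steps. The chain rule for entropy shows that the other contexts can be fitted with weights of small norm. Theorem 2.4 shows that each octave of learned frequencies carries the same amount of gradient noise, which produces the logarithm in Theorem 1.1.

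## 3 Scaling laws for gradient descent

### 3.1 Arbitrary sources

**Theorem 3.1 (Scaling for SGD).** *Consider Problem 2.1 under Assumption 2.2. For every model size $N\ge2$, batch size $B$, step-size $\eta\le1/(2\lambda_1)$ and number of steps $T\ge2/\eta$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Delta(W_t)\ \asymp\ \mathcal E(N)+\bar{\mathcal E}(\eta T)+\frac\eta B\log\min(N,\eta T),$$

*with constants that depend only on $\delta$.*

Up to the additive constant $h$, the left side is the expected average of the mini-batch training losses. The lower bound holds for each source individually.

We outline the proof here and give it in Appendix A. For the upper bound, we apply the usual distance argument to the frequent contexts only and treat the rare ones as a perturbation. For the lower bound by $\bar{\mathcal E}(\eta T)$, we note that rare weights can only have moved if earlier losses were large, and we close this feedback with Hardy's inequality. The lower bound on the noise is the most delicate part, as the loss is not strongly convex in the logits. It uses a Lyapunov function built from the resolvent of $K$, together with a maximum principle on the tree.

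For GD we can also describe the last iterate.

**Corollary 3.2 (Last iterate).** *Let $B=N=\infty$ and fix $\eta\le1/(2\lambda_1)$. As $t\to\infty$, with constants that may depend on the source:*

1. *If $\mathcal E>0$ and $\mathcal E(2s)/\mathcal E(s)\to1$, then $\Delta(W_t)/\mathcal E(t)\to1$.*
2. *If $\bar{\mathcal E}\lesssim\mathcal E$, then $\Delta(W_t)\asymp\mathcal E(\eta t)$.*
3. *If $\mathcal E(s)=s^{-\beta+o(1)}$ with $\beta<1$, then $\Delta(W_t)=t^{-\beta+o(1)}$.*

### 3.2 Hidden Markov sources

We now compute the profile for sources that contain no built-in power law. In the rest of Section 3, constants may depend on the source.

Call a source *mixing of finite rank* if $P(uv)\asymp P(u)P(v)$ for all words $u,v$, and if there are square matrices $M_a$ and vectors $\iota,\omega$ with

$$P(w)=\iota^\top M_w\,\omega,\qquad M_w=M_{w_1}\cdots M_{w_k}.$$

We always take matrices of the smallest possible size.

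Every stationary hidden Markov source with a positive transition matrix $A$ is of this kind, provided each token can occur. Indeed, one representation is $M_a=\operatorname{diag}(O_a)A$, where $O_a$ lists the probabilities of emitting $a$. The mixing condition holds because $A_{ij}$ is comparable to the stationary probability of state $j$, and it implies Assumption 2.2.

Let $\sigma_1\ge\sigma_2$ denote the two largest singular values, with $\sigma_2=0$ for scalars. Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$. It is multiplicative in $M$ and has operator norm $\sigma_1(M)\sigma_2(M)$.

**Theorem 3.3 (The scaling exponent).** *For a mixing source of finite rank, $-\log\mathcal E(s)/\log s$ converges to*

$$\beta=\sup\Big\{b:\ \sum_w\frac{\sigma_2(M_w)^2}{\sigma_1(M_w)^{1+b}}<\infty\Big\}\in(0,\infty],$$

*where the sum is over all words. If $\beta<\infty$ and the matrices $\wedge^2M_a$ have no common nonzero proper invariant subspace, then $\mathcal E(s)\asymp s^{-\beta}$ for $s\geq 1$.*

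The proof is in Appendix B. The condition on invariant subspaces always holds for matrices of size two.

**Corollary 3.4 (Joint scaling law).** *Suppose $\mathcal E(s)\asymp s^{-\beta}$ with $0<\beta<1$. The average excess loss in Theorem 3.1 is of order*

$$N^{-\beta}+(\eta T)^{-\beta}+\frac\eta B\log\min(N,\eta T).$$

*For a large number of samples $D=BT$, its minimum over $\eta$ and $B$ is of order*

$$N^{-\beta}+\Big(\frac{\log D}{D}\Big)^{\beta/(1+\beta)}.$$

*Let $S_*=(D/\log D)^{1/(1+\beta)}$. If $N\ge S_*$, the largest batch size that attains this order is $B\asymp D/S_*$.*

*Proof.* Since $\beta<1$, we have $\bar{\mathcal E}(s)\asymp s^{-\beta}$. With $S=\eta T$, the loss is of order $N^{-\beta}+S^{-\beta}+(S/D)\log\min(N,S)$. At $S=S_*$ the last two terms are $\lesssim S_*^{-\beta}$.

Conversely, if $\min(N,S)\le S_*$, one of the first two terms is at least $S_*^{-\beta}$. Otherwise the third is $\gtrsim S_*^{-\beta}$. Finally, $S\gtrsim S_*$ is achievable exactly when $T\gtrsim S_*$. ∎

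### 3.3 Dependence on the vocabulary

The exponent depends on how much information a context must carry to be useful. The size of the vocabulary matters only through this quantity.

**Proposition 3.5.** *The exponent of Theorem 3.3 has the following properties.*

1. *(Block tokenization.) Merging blocks of $k$ tokens into single tokens leaves $\beta$ unchanged.*
2. *(Uniform tokens.) Let a hidden bit flip with probability $p\in(0,\frac12)$ and be observed with error probability $q\in(0,\frac12)$. Then $\beta\to2\log_2\frac1{1-2p}$ as $q\to\frac12$.*
3. *(Power-law vocabularies.) Fix a mixing source of finite rank. The limit $\kappa=\lim_k(h_k-h)^{1/k}$ exists and is less than $1$. Suppose $\kappa>0$. Replace each token by one of $n$ variants, drawn independently with probabilities $\pi_j\propto j^{-\alpha}$. As $n$, and hence the vocabulary size $d$, tends to infinity,*

$$\begin{aligned}
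&\text{if }\alpha<1,&&\beta\sim\frac{\log(1/\kappa)}{\log d},\\
&\text{if }\alpha=1,&&\beta\sim\frac{\theta}{\log d},\quad\text{where }\frac{e^\theta-1}{\theta}=\frac1\kappa,\\
&\text{if }\alpha>1,&&0<\liminf\beta\le\limsup\beta\le1-\frac1\alpha .
\end{aligned}$$

The three regimes of Kunstner and Bach (2025) therefore survive with long contexts. A power law now holds in each of them, and the cost of a large vocabulary moves into its exponent.

## 4 Scaling laws for sign descent

The difficulty for GD is that contexts of length $k$ have exponentially small probability. For SD, the relevant quantity is the number of weights active on one input, which is only $\ell_N\asymp\log N$.

**Theorem 4.1 (Scaling for sign descent).** *Let $2\le N<\infty$, $W_0=0$ and $T\ge1$.*

1. *The update $W_{t+1}=W_t-\eta\operatorname{sign}\nabla\mathcal L(W_t)$ with $\eta=(\ell_NT)^{-2/3}$ satisfies*
$$\Delta(W_T)\le\mathcal E(N)+C\Big(\frac{\log^2N}{T}\Big)^{1/3}.$$
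2. *With $\eta_t=2/(t+2)$ and $R=2\log(1/\delta)$, the update with weight decay $W_{t+1}=(1-\eta_t)W_t-\eta_tR\operatorname{sign}G_t$ satisfies*
$$\mathbb E\Delta(W_T)\le\mathcal E(N)+C\,\frac{\log^2N}{T}+C\sqrt{\frac NB}.$$

These bounds concern the exact iterates and need no model of the oscillations. For hidden Markov sources, taking $N$ polynomial in $1/\varepsilon$ gives the first row of the table in Section 1.2. The guarantee requires large batches, which is also where the advantage of Adam is observed (Kunstner et al., 2023).

The gap is wider under Hilberg's hypothesis $h_k-h\asymp k^{-\gamma}$, for which Cagnetta et al. (2026) report $\gamma\approx0.3$ on text.

**Theorem 4.2 (Exponential separation).** *Suppose $h_k-h\asymp k^{-\gamma}$ with $\gamma>0$. Consider the number of steps with exact gradients needed to reach excess loss $\varepsilon\to0$.*

1. *GD with $N=\infty$ and a fixed $\eta\le1/(2\lambda_1)$ needs $\exp\Theta(\varepsilon^{-1/\gamma})$ steps.*
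2. *Fix $p>0$. For every $N$, any method whose $t$th output is $\sum_{j<t}c_{t,j}\nabla\mathcal L(V_j)$, with arbitrary points $V_j$ and $\sum_j|c_{t,j}|\le(2t)^p$, needs $\exp\Omega(\varepsilon^{-1/\gamma})$ steps.*
3. *For a suitable $N$ with $\log N\asymp\varepsilon^{-1/\gamma}$, SD needs $O(\varepsilon^{-3-2/\gamma})$ steps, or $O(\varepsilon^{-1-2/\gamma})$ steps with weight decay.*

*For every $\gamma>0$, such a source satisfying Assumption 2.2 exists with $d=2$.*

The second statement covers heavy-ball and Nesterov momentum with any polynomially bounded step-size schedule. The proofs are in Appendix C.

## 5 Conclusion

For the linear suffix model, the effects of model size and training time are described by one function, the entropy of the next token given the last $\log s$ nats of the past. The Zipfian spectrum is a consequence of using long contexts, and on hidden Markov sources so is the power law of the loss. Balancing the token frequencies therefore does not remove the difficulty of GD.

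The analysis has several limitations.

- The constants depend on $\delta\le1/d$, so Theorem 3.1 complements the $d\to\infty$ limits known for bigram models and does not imply them.
- The stochastic result uses independent samples and a constant step-size, and it describes the average over the run.
- For SD we only prove upper bounds. Theorem 4.2 counts steps, on a model whose size is exponential in $\varepsilon^{-1/\gamma}$.
- The model does not learn its features. Transformers show power laws on data where this model improves only logarithmically under GD, and quantifying that difference remains open.

# Supplementary Material

Appendix A proves Theorem 3.1 and Corollary 3.2. Appendix B treats hidden Markov sources, and Appendix C treats sign descent.

## A Proofs for gradient descent

Throughout, let

$$A_t=\mathbb E\Delta(W_t),\qquad\bar A=\frac1T\sum_{t<T}A_t,\qquad n=\min(N,\eta T)\ge2.$$

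Since $\lambda_1\ge1$, we have $\eta\le1/2$ and $T\ge4$.

### A.1 Standard results

For a positive probability vector $p$, let $\operatorname{clr}p$ be the vector $\log p$ minus the mean of its coordinates. The optimal logits are $f_*=\operatorname{clr}g$. If $p$ and $q$ have entries at least $\delta$, Pinsker's inequality gives

$$|\operatorname{clr}p-\operatorname{clr}q|^2\le\delta^{-2}|p-q|^2\le2\delta^{-2}\,\mathrm{KL}(p\,\|\,q).\tag{2}$$

**Lemma A.1 (Softmax).** *The functional $\Delta$ is convex. With $r=\operatorname{softmax}f-g$,*

$$\|r\|^2\le2\Delta(f),\qquad\Delta(f+f')\le\Delta(f)+\langle r,f'\rangle+\tfrac12\mathbb E|f'|_\infty^2.\tag{3}$$

*If the coordinates of $\varphi=f-f_*$ sum to zero, then*

$$\mathbb E\min(|\varphi|^2,|\varphi|)\le C\Delta(f).\tag{4}$$

*Proof.* Fix $p=g(x)$ and let $F(u)=\mathrm{KL}(p\,\|\,q)$ with $q=\operatorname{softmax}(\log p+u)$. Its gradient is $q-p$. Its second derivative in direction $v$ is the variance of the coordinates of $v$ under $q$, which lies in $[0,|v|_\infty^2]$. With Pinsker's inequality, this gives convexity and (3).

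If $|u|\le1$, the entries of $q$ are at least $\delta e^{-2}$. The variance is then at least $\delta e^{-2}|v|^2$ for $v$ with zero sum. Hence $F(u)\ge c|u|^2$ for $u$ with zero sum in the unit ball. By convexity, $F(u)\ge c|u|$ for $u$ with zero sum outside it. ∎

Write $q_t=\operatorname{softmax}f_{W_t}$ and $r_t=q_t-g$. The block $w$ of the gradient on one sample is $\mathbf 1_w(X)(q_t(X)-e_Y)$, where $e_Y$ is a basis vector and $|q_t(X)-e_Y|^2\le2$. Its coordinates sum to zero, so (4) applies to all SGD iterates. Also,

$$\|\nabla\mathcal L(W_t)\|^2=\langle r_t,Kr_t\rangle\le2\lambda_1\Delta(W_t)\le\Delta(W_t)/\eta.\tag{5}$$

### A.2 Frequent and rare contexts

**Lemma A.2 (Fitting the frequent contexts).** *For $s\ge1$ there are weights $U$ supported on $\mathcal T_s$ with*

$$\Delta(U)=\mathcal E(s),\qquad\|f_U-f_*\|^2\le C\mathcal E(s),\qquad\|U\|^2\le Cs\,\bar{\mathcal E}(s),\qquad\|U\|_\infty\le2\log(1/\delta).$$

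*Proof.* By convention, let $g_{\varnothing^-}$ be uniform and $P(\varnothing^-)=1$. Set $U_w=\operatorname{clr}g_w-\operatorname{clr}g_{w^-}$ for $w\in\mathcal T_s$. The last claim is immediate. The sum defining $f_U$ telescopes to $\operatorname{clr}g_{c_s(x)}$, which gives the first claim and, by (2), the second.

Splitting a leaf $v$ into its children lowers the conditional entropy of $Y$ by $\sum_aP(av)\,\mathrm{KL}(g_{av}\|g_v)$. So for $0\le u\le s$,

$$\mathcal E(u)-\mathcal E(s)=\sum_{w\in\mathcal T_s\setminus\mathcal T_u}P(w)\,\mathrm{KL}(g_w\|g_{w^-}).$$

A word $w\in\mathcal T_s$ lies outside $\mathcal T_u$ for all $u<1/P(w^-)$, and $1/P(w^-)\le s$. Integrating over $u$ and using (2),

$$s\bar{\mathcal E}(s)\ge\sum_{w\in\mathcal T_s}\frac{P(w)}{P(w^-)}\mathrm{KL}(g_w\|g_{w^-})\ge\frac{\delta^3}2\|U\|^2.\qquad∎$$

For $s>0$, let $f_W^{>s}$ be the part of $f_W$ contributed by the words of $\mathcal T_N\setminus\mathcal T_s$.

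**Lemma A.3 (Rare contexts are needed, but move slowly).** *For all $s>0$ and all weights $W$,*

$$\sqrt{\mathcal E(s)}\le\sqrt{\Delta(W)}+\tfrac1{\sqrt2}\|f_W^{>s}\|.\tag{6}$$

*The iterates of SGD satisfy*

$$\mathbb E\|f_{W_t}^{>s}\|^2\le\frac{4\eta^2}{\delta^2s^2}\Big(\sum_{j<t}\sqrt{A_j}\Big)^2+\frac{8\eta^2t}{\delta^2sB}.\tag{7}$$

*Proof.* The logits $f_W-f_W^{>s}$ only use words of $\mathcal T_s$, so their excess loss is at least $\mathcal E(s)$. By (3) it is at most $\Delta(W)+\sqrt{2\Delta(W)}\,\|f_W^{>s}\|+\frac12\|f_W^{>s}\|^2$. This is (6).

Let $S=\mathcal T_N\setminus\mathcal T_s$. Step $j$ changes $f^{>s}$ by

$$-\frac\eta B\sum_{i=1}^BK_S(\cdot,X_i)\big(q_j(X_i)-e_{Y_i}\big)=-\eta\,(K_Sr_j+\zeta_j),\tag{8}$$

where the $\zeta_j$ are martingale differences in $L^2$. Lemma 2.3 and (3) give

$$\mathbb E\|K_Sr_j\|^2\le\frac{2A_j}{\delta^2s^2},\qquad\mathbb E\|\zeta_j\|^2\le\frac4{\delta^2sB}.$$

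Sum the drift terms by Minkowski's inequality and the noise terms by orthogonality. Combining them with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives (7). ∎

### A.3 The upper bound

Let $s=\min(N,4\eta T/\delta)$ and take $U$ from Lemma A.2. If $s=N$, then $f^{>s}_{W_t}=0$. Otherwise we use (7) with $\big(\sum_{j<t}\sqrt{A_j}\big)^2\le T^2\bar A$. In both cases, for $t\le T$,

$$\mathbb E\|f^{>s}_{W_t}\|^2\le\frac{\bar A}4+\frac{2\eta}{\delta B}.\tag{9}$$

Let $F_t$ be the restriction of $W_t$ to $\mathcal T_s$, and let $\nabla_F$ be the gradient in these weights. By convexity in these weights, and by (3) at $f_*$,

$$\langle\nabla_F\mathcal L(W_t),F_t-U\rangle\ge\Delta(W_t)-\Delta(f_U+f_{W_t}^{>s})\ge\Delta(W_t)-\|f_U-f_*\|^2-\|f_{W_t}^{>s}\|^2.$$

The variance of $G_t$ on $\mathcal T_s$ is at most $2\ell_s/B$. Expanding the square and using (5),

$$\mathbb E\|F_{t+1}-U\|^2\le\mathbb E\|F_t-U\|^2-\eta A_t+2\eta\|f_U-f_*\|^2+2\eta\,\mathbb E\|f_{W_t}^{>s}\|^2+\frac{2\eta^2\ell_s}B.$$

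Sum over $t<T$, divide by $\eta T$, and apply (9) and Lemma A.2. This gives

$$\bar A\le C\frac{s\bar{\mathcal E}(s)}{\eta T}+C\mathcal E(s)+\frac{\bar A}2+C\frac{\eta\,\ell_s}B.$$

The function $s\bar{\mathcal E}(s)$ is nondecreasing and $\bar{\mathcal E}$ is nonincreasing, so the first term is at most $C\bar{\mathcal E}(\eta T)$. Moreover, $\mathcal E(s)\le\mathcal E(N)+\bar{\mathcal E}(\eta T)$ and $\ell_s\le C\log n$. The steps are bounded, so $\bar A$ is finite and we may subtract $\bar A/2$. This proves the upper bound of Theorem 3.1.

### A.4 The lower bound on the noise

We show that

$$\bar A\ge c\,\frac\eta B\log n.\tag{10}$$

We may assume $B<\infty$, so that $N<\infty$ and $K$ has finite rank.

**Lemma A.4 (Maximum principle).** *For $\lambda>0$, the operator $\Pi=K(K+\lambda)^{-1}$ is a contraction on scalar functions in both $L^2$ and $L^\infty$.*

*Proof.* The $L^2$ bound is clear. Let $|\phi|\le1$. By the formula for ridge regression, $\Pi\phi=f_V$, where the scalar weights $V$ are the unique minimizer of $\|f_V-\phi\|^2+\lambda\|V\|^2$.

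Change variables to the partial sums $\Sigma_w=\sum_{u\text{ suffix of }w}V_u$. The objective becomes

$$\mathbb E\big(\Sigma_{c_N(X)}-\phi(X)\big)^2+\lambda\Sigma_\varnothing^2+\lambda\sum_{w\ne\varnothing}(\Sigma_w-\Sigma_{w^-})^2.$$

Clipping every $\Sigma_w$ to $[-1,1]$ increases none of these terms. By uniqueness, the minimizer has $|\Sigma_w|\le1$ for all $w$. ∎

Set

$$\lambda=n^{-2/9},\qquad b=\lambda^{-3/2}=n^{1/3},\qquad Z=K^{3/2}(K+\lambda)^{-2},$$

so that $Z^2K=\Pi^4$. Write $\varphi_t=f_{W_t}-f_*$, $z_t=Z\varphi_t$ and $\Delta_t=\Delta(W_t)$. Let $\mathbb E_t$ be the expectation given the first $t$ batches. As in (8), with $S=\mathcal T_N$,

$$z_{t+1}=z_t-\eta Z(Kr_t+\zeta_t).$$

Split $\varphi_t=\varphi'+\varphi''$ according to whether $|\varphi_t|\le1$ or not. By (4),

$$\|\varphi'\|^2+\|\varphi''\|_{L^1}\le C\Delta_t.\tag{11}$$

**Size.** Lemma 2.3 with $s=1$ gives $\|K\varphi\|\le(\sqrt2/\delta)\|\varphi\|_{L^1}$. Since $\|K^{1/2}(K+\lambda)^{-2}\|_{\rm op}\le b$, it follows from (11) that

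$$\|z_t\|\le C_1b\big(\sqrt{\Delta_t}+\Delta_t\big).\tag{12}$$

Also $\|Z\|_{\rm op}\le b$ and, by (8), $\|Kr_t+\zeta_t\|\le2/\delta$. Hence $\|z_{t+1}-z_t\|\le b/\delta$.

**Drift.** The coordinates of $r_t$ lie in $[-1,1]$. By Lemma A.4, (3) and (11),

$$|\langle z_t,ZKr_t\rangle|=|\langle\varphi_t,\Pi^4r_t\rangle|\le\|\varphi'\|\,\|r_t\|+\sqrt d\,\|\varphi''\|_{L^1}\le C\Delta_t.\tag{13}$$

**Noise.** Given $X$, the vector $e_Y$ has total variance $1-|g(X)|^2\ge\delta$. The law of total variance gives

$$\mathbb E_t\|Z\zeta_t\|^2\ge\frac\delta B\,\mathbb E\|ZK(\cdot,X)\|^2=\frac\delta B\sum_k\frac{\lambda_k^5}{(\lambda_k+\lambda)^4}.$$

For $k\le1/\lambda\le N$, Theorem 2.4 gives $\lambda_k\ge\delta/k\ge\delta\lambda$. The $k$th term is then at least $(\delta/2)^4\delta/k$. Summing over these $k$,

$$\mathbb E_t\|z_{t+1}-z_t\|^2\ge\nu:=c\,\frac{\eta^2}B\log n.\tag{14}$$

**Lyapunov function.** The loss grows only linearly for large logits, so it does not control $\|z_t\|^2$. We use a Huber function instead. Let $\varrho=C_2b^2$ with $C_2=\max(4C_1,2/\delta)$, and set

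$$\Psi(z)=\begin{cases}\|z\|^2&\text{if }\|z\|\le\varrho,\\2\varrho\|z\|-\varrho^2&\text{otherwise.}\end{cases}$$

This function is convex, and its gradient is $2z$ times a scalar in $(0,1]$. It satisfies $\Psi(z)\le\min(\|z\|^2,2\varrho\|z\|)$. Use (12) in the first expression if $\Delta_t\le1$, and in the second otherwise. This gives

$$\Psi(z_t)\le Cb^3\Delta_t\le C\eta T\Delta_t.\tag{15}$$

If $\|z_t\|\le\varrho/2$, then both $z_t$ and $z_{t+1}$ lie in the region where $\Psi$ is quadratic. Otherwise we use convexity alone. With (13) and (14),

$$\mathbb E_t\Psi(z_{t+1})\ge\Psi(z_t)-C\eta\Delta_t+\nu\,\mathbf 1\{\|z_t\|\le\varrho/2\}.$$

If $\|z_t\|>\varrho/2$, then (12) forces $\Delta_t\ge b\ge\frac13\log n$, so $\nu\le C\eta\Delta_t$. We can therefore remove the indicator at the cost of a larger $C$.

Summing over the steps before $t<T$, and using $\Psi(z_0)\geq0$ and (15),

$$t\nu\le\mathbb E\Psi(z_t)+C\eta\sum_{j<t}A_j\le C\eta T(A_t+\bar A).$$

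Averaging over $t<T$ gives $\frac{T-1}2\nu\le C\eta T\bar A$, which is (10).

### A.5 The lower bound on the remaining terms

Clearly $\bar A\ge\mathcal E(N)$. For $t\ge1$, apply (6) and (7) with $s=\eta t$:

$$\mathcal E(\eta t)\le2A_t+\frac4{\delta^2}\Big(\frac1t\sum_{j<t}\sqrt{A_j}\Big)^2+\frac{8\eta}{\delta^2B}.$$

Also $\mathcal E(0)=A_0$. Hardy's inequality states that $\sum_{t\ge1}\big(\frac1t\sum_{j<t}x_j\big)^2\le4\sum_jx_j^2$. Apply it to $x_j=\sqrt{A_j}\,\mathbf 1\{j<T\}$. Since $\mathcal E$ is nonincreasing,

$$\bar{\mathcal E}(\eta T)\le\frac1T\sum_{t<T}\mathcal E(\eta t)\le\Big(2+\frac{16}{\delta^2}\Big)\bar A+\frac{8\eta}{\delta^2B}.$$

By (10), the last term is at most $C\bar A$. Each of the three terms of Theorem 3.1 is thus $\lesssim\bar A$, which completes its proof. ∎

### A.6 Proof of Corollary 3.2

The loss is convex and $\lambda_1$-smooth. GD therefore satisfies the standard bound $\Delta(W_t)\le\Delta(U)+\|U\|^2/(2\eta t)$ for every $U$. By Lemma A.2, for $1\le m\le\eta t$,

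$$\Delta(W_t)\le\mathcal E(\eta t/m)+\frac Cm\bar{\mathcal E}(\eta t/m).\tag{16}$$

Next take $s=m\eta t$ in (6) and (7). Bounding the sum by the Cauchy–Schwarz inequality and Theorem 3.1 gives, for $\eta t\geq2$ and every $m\geq1$,

$$\sqrt{\Delta(W_t)}\ge\sqrt{\mathcal E(m\eta t)}-\frac Cm\sqrt{\bar{\mathcal E}(\eta t)}.\tag{17}$$

In case 1, the monotone function $\mathcal E$ is slowly varying, so $\bar{\mathcal E}\sim\mathcal E$ by Karamata's theorem. Let $t\to\infty$ and then $m\to\infty$ in (16) and (17).

In cases 2 and 3, the upper bound is (16) with $m=1$. In case 2, we have $\mathcal E(m\eta t)\gtrsim\bar{\mathcal E}(m\eta t)\ge\bar{\mathcal E}(\eta t)/m$, so a large constant $m$ in (17) gives the lower bound. In case 3, take $m=t^\xi$ with $\xi>0$. The first term of (17) dominates, so $\Delta(W_t)\ge t^{-\beta(1+\xi)+o(1)}$. Then let $\xi\to0$. ∎

## B Proofs for hidden Markov sources

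Constants in this appendix may depend on the source. Define

$$\rho(w)=\frac{\|\wedge^2M_w\|_{\rm op}}{P(w)^2},\qquad J(w)=\mathbb E\big[\mathrm{KL}(g(X)\|g_w)\ \big|\ X\text{ ends with }w\big].$$

Thus $J(w)$ is the information about $Y$ left in the past once $w$ is known, and $\mathcal E(s)=\sum_{w\in\mathcal C_s}P(w)J(w)$. The mixing condition gives $\rho(uv)\lesssim\rho(u)\rho(v)$.

### B.1 From information to singular values

**Lemma B.1.** *There is an integer $k_0$ such that, for every word $w$,*

$$\sigma_1(M_w)\asymp P(w),\qquad J(w)\lesssim\rho(w)^2,\qquad P(w)\rho(w)^2\lesssim\sum_{|v|<k_0}P(wv)J(wv).$$

*Proof.* The rows $\iota^\top M_u$ span the whole space, and so do the columns $M_v\omega$. Otherwise, restricting to their span would give a smaller representation.

By stationarity, $P(uv)=\sum_aP(auv)$ for all $v$, so $\iota^\top M_u=\sum_a\iota^\top M_{au}$. The same holds for the columns, with extensions to the right. The words of length exactly $k_0$ therefore suffice to span, for every large $k_0$.

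Let $Q_w(u,v)=P(uwv)/P(w)$ for $|u|=|v|=k_0$. This is the joint law of the blocks before and after an occurrence of $w$. The matrix $P(w)Q_w$ is obtained from $M_w$ by multiplying by a fixed injective matrix on the left and a fixed surjective matrix on the right. Hence $\sigma_i(M_w)\asymp P(w)\sigma_i(Q_w)$ for $i=1,2$.

The matrix $Q_w$ has a fixed size and nonnegative entries that sum to one, so $\sigma_1(Q_w)\asymp1$. This proves the first claim and shows that $\rho(w)\asymp\sigma_2(Q_w)$.

For the second claim, let $u$ be any word and $a$ any token. Then

$$g_{uw}(a)-g_w(a)=\frac{P(uwa)P(w)-P(uw)P(wa)}{P(uw)P(w)}.$$

The numerator is the $2\times2$ determinant obtained by pairing $M_w$ with the rows $\iota^\top M_u,\iota^\top$ and the columns $M_a\omega,\omega$. Its absolute value is $\lesssim P(u)\|\wedge^2M_w\|_{\rm op}$. The denominator is $\gtrsim P(u)P(w)^2$. Letting $u$ run along the past gives $|g(X)-g_w|\lesssim\rho(w)$ almost surely when $X$ ends with $w$. We conclude with $\mathrm{KL}(g\|g_w)\le|g-g_w|^2/\delta$.

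For the third claim, let $I_w$ be the mutual information of $Q_w$. The product of the marginals of $Q_w$ has rank one, so Pinsker's inequality and the Eckart–Young theorem give $I_w\ge\frac12\sigma_2(Q_w)^2$. Expand $I_w$ by the chain rule over the tokens that follow $w$. In each term, replacing the preceding block by the entire past can only increase the information. By stationarity,

$$I_w\le\sum_{|v|<k_0}\frac{P(wv)}{P(w)}J(wv).\qquad∎$$

**Lemma B.2.** *Let $s\ge1$. Let $S$ be a set of words of probability at most $1/s$, none of which is a suffix of another. Then $\sum_{w\in S}P(w)\rho(w)^2\lesssim\mathcal E(s)$. In particular,*

$$\mathcal E(s)\asymp\sum_{w\in\mathcal C_s}P(w)\rho(w)^2.\tag{18}$$

*Proof.* Fix $v$. The events that $X$ ends with $wv$, for $w\in S$, are disjoint. On each of them $c_s(X)$ is constant, because $P(wv)\le1/s$, and $g_{wv}$ is the best constant prediction. Hence $\sum_{w\in S}P(wv)J(wv)\le\mathcal E(s)$. Sum over $|v|<k_0$ and apply Lemma B.1. The other direction of (18) follows from $J\lesssim\rho^2$. ∎

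### B.2 Proof of Theorem 3.3

**The exponent exists.** Every past ends with exactly one word $uv$ with $u\in\mathcal C_s$ and $v\in\mathcal C_{s'}$. By mixing and (1), there is $C_0>1$ with $P(uv)>1/(C_0ss')$. So $c_{C_0ss'}(X)$ determines $uv$, and by Lemma B.1 and (18),

$$\mathcal E(C_0ss')\le\sum_{u,v}P(uv)J(uv)\le C\sum_{u,v}P(u)\rho(u)^2P(v)\rho(v)^2\le C_1\mathcal E(s)\mathcal E(s').$$

Thus $F(s)=C_1\mathcal E(s/C_0)$ is nonincreasing and satisfies $F(ss')\le F(s)F(s')$ for $s,s'\geq C_0$. By Fekete's lemma, $\log F(s)/\log s$ converges to its infimum, which we call $-\beta$. Since $\mathcal E\to0$, we have $\beta>0$. Since the limit is an infimum, $\mathcal E(s)\gtrsim s^{-\beta}$ when $\beta<\infty$.

**It is the critical exponent of the series.** A nonempty word $w$ belongs to $\mathcal C_s$ exactly when $1/P(w^-)<s\le1/P(w)$. The ratio of these endpoints lies between $1/(1-\delta)$ and $1/\delta$. For fixed $b$, equation (18) and Lemma B.1 give

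$$\int_1^\infty s^{b-1}\mathcal E(s)\,ds\asymp\sum_{w\neq\varnothing}P(w)^{1-b}\rho(w)^2\asymp\sum_{w\neq\varnothing}\frac{\sigma_2(M_w)^2}{\sigma_1(M_w)^{1+b}}.$$

The integral converges for $b<\beta$ and diverges for $b>\beta$.

**The irreducible case.** We follow Feng (2009). Let $H,H'$ be nonzero matrices of the same size as $\wedge^2M_a$. The ranges of the matrices $(\wedge^2M_w)H'$ span a nonzero invariant subspace, hence the whole space. So $H(\wedge^2M_w)H'\ne0$ for some $w$. By compactness of the unit spheres, there is a finite set of words $\mathcal W$ such that, for all $H,H'$,

$$\max_{w\in\mathcal W}\|H(\wedge^2M_w)H'\|_{\rm op}\ge c\|H\|_{\rm op}\|H'\|_{\rm op}.$$

With mixing, this gives

$$P(u)\rho(u)^2P(v)\rho(v)^2\lesssim\sum_{w\in\mathcal W}P(uwv)\rho(uwv)^2.$$

Fix $w$. The words $uwv$ with $u\in\mathcal C_s$ and $v\in\mathcal C_{s'}$ are distinct, none is a suffix of another, and their probabilities are at most $C_2/(ss')$ for some $C_2\geq1$. Lemma B.2 gives $\mathcal E(s)\mathcal E(s')\le C_3\mathcal E(ss'/C_2)$ for $s,s'\geq C_2$.

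So $G(s)=\mathcal E(C_2s)/C_3$ satisfies $G(s)^k\le G(s^k)$ for all $k$. Taking $k$th roots and letting $k\to\infty$ gives $G(s)\le s^{-\beta}$. ∎

### B.3 Proof of Proposition 3.5

Let $S_k(b)=\sum_{|w|=k}P(w)^{1-b}\rho(w)^2$, so that $\beta$ is the critical exponent of $\sum_kS_k(b)$. For fixed $b$, we have $S_{j+k}(b)\lesssim S_j(b)S_k(b)$.

**Block tokenization.** The new source is mixing and is represented by the matrices $M_v$ with $|v|=k$. This representation is minimal, because its rows and columns still span when $k_0$ is taken to be a multiple of $k$. Its series is $\sum_jS_{jk}(b)$. By submultiplicativity, this converges exactly when the full series does.

**Uniform tokens.** The source is not i.i.d., so its representation of size two is minimal. Both matrices have determinant $\mu=q(1-q)(1-2p)$. Hence

$$S_k(b)=\mu^{2k}\sum_{|w|=k}P(w)^{-3-b},\qquad q^k\le P(w)\le(1-q)^k.$$

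For $b\geq0$, the series converges if $2\mu^2q^{-3-b}<1$ and diverges if $2\mu^2(1-q)^{-3-b}>1$. Both expressions tend to $(1-2p)^22^b$ as $q\to\frac12$.

**Power-law vocabularies.** We have $h_k-h=\sum_{|w|=k}P(w)J(w)$, and this is nonincreasing in $k$. Lemma B.1 then gives $h_k-h\asymp S_k(0)$. This sequence is submultiplicative up to a constant and tends to zero, so $\kappa$ exists and $\kappa<1$.

The new source has the minimal representation $\pi_jM_a$. Its series is $\sum_k\Lambda(b)^kS_k(b)$, where $\Lambda(b)=\sum_j\pi_j^{1-b}$. Let $\delta$ be the constant of the original source. For $b\ge0$, we have $S_k(0)\le S_k(b)\le\delta^{-bk}S_k(0)$. The series therefore converges if $\kappa\delta^{-b}\Lambda(b)<1$ and diverges if $\kappa\Lambda(b)>1$.

For $\alpha\le1$, put $b=\theta/\log n$. Then $\Lambda(b)=\mathbb Ee^{\theta\xi}$, where $\xi=-\log\pi_j/\log n\in[0,2]$ and $j$ has law $\pi$. As $n\to\infty$, the variable $\xi$ converges in law to $1$ if $\alpha<1$, and to the uniform law on $[0,1]$ if $\alpha=1$. So $\Lambda(b)$ tends to $e^\theta$ or to $(e^\theta-1)/\theta$, respectively. Since $\delta^{-b}\to1$ and $\log d\sim\log n$, the first two cases follow.

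For $\alpha>1$,

$$\sup_n\Lambda(b)-1\le\sum_{j\geq1}j^{-\alpha}\big((\zeta(\alpha)j^\alpha)^b-1\big),$$

where $\zeta$ is the zeta function. The right side tends to $0$ as $b\to0$, so $\beta$ stays away from zero. For $1-1/\alpha<b<1$, we have $\Lambda(b)\to\infty$ as $n\to\infty$, which gives the upper bound. ∎

## C Proofs for sign descent

### C.1 Proof of Theorem 4.1

Take $U$ from Lemma A.2 with $s=N$, so that $\|U\|_\infty\le R$. Let $D_t=\Delta(W_t)-\mathcal E(N)\ge0$ and $\ell=\ell_N$. By (3),

$$\mathcal L(W+V)\le\mathcal L(W)+\langle\nabla\mathcal L(W),V\rangle+\tfrac12\ell^2\|V\|_\infty^2.\tag{19}$$

**Without weight decay.** We have $\|W_t-U\|_\infty\le R+\eta t$, so convexity gives $D_t\le(R+\eta t)\|\nabla\mathcal L(W_t)\|_1$. By (19),

$$(R+\eta t)D_{t+1}\le\big(R+\eta(t-1)\big)D_t+\tfrac12(R+\eta t)\eta^2\ell^2.$$

Sum over $t<T$. Since $\eta\le1\le R$ and $D_0\le\log d$,

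$$D_T\le\frac{R\log d}{\eta T}+\frac{T\eta^2\ell^2}2.$$

The choice $\eta=(\ell T)^{-2/3}$ gives the claim.

**With weight decay.** The iterates stay in the box $\|W\|_\infty\le R$, on which $-R\operatorname{sign}G_t$ minimizes $\langle G_t,\cdot\rangle$. Let $\xi_t=G_t-\nabla\mathcal L(W_t)$. Comparing with $U$, and using convexity and (19),

$$D_{t+1}\le(1-\eta_t)D_t+2R\eta_t\|\xi_t\|_1+2R^2\ell^2\eta_t^2.$$

Each coordinate of block $w$ of $\xi_t$ has variance at most $P(w)/B$. Moreover,

$$\sum_{w\in\mathcal T_N}\sqrt{P(w)}=\mathbb E\sum_{w\in\mathcal T_N}\frac{\mathbf 1_w(X)}{\sqrt{P(w)}}\le\sqrt{\frac N\delta}\sum_{j\geq0}(1-\delta)^{j/2}.$$

Hence $2R\,\mathbb E\|\xi_t\|_1\le\sigma:=C\sqrt{N/B}$. Since $\eta_0=1$, induction gives $\mathbb ED_t\le\sigma+8R^2\ell^2/(t+2)$ for all $t\ge1$. ∎

### C.2 Proof of Theorem 4.2

The length of $c_s(X)$ lies between $\log s/\log(1/\delta)$ and $\ell_s$. Comparing with contexts of fixed length gives $\mathcal E(s)\asymp(\log s)^{-\gamma}$ for $s\geq2$, and so $\bar{\mathcal E}\asymp\mathcal E$. Statement 1 follows from Corollary 3.2, and statement 3 from Theorem 4.1.

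For statement 2, let $W$ be the $t$th output. At any weights the residual satisfies $\|r\|\le\sqrt2$, so Lemma 2.3 gives $\|f_W^{>s}\|\le\sqrt2\,(2t)^p/(\delta s)$. Take $s=(2t)^p/(\delta\sqrt\varepsilon)$. If $\Delta(W)\le\varepsilon$, then (6) gives $\mathcal E(s)\le4\varepsilon$. Hence $\log s\gtrsim\varepsilon^{-1/\gamma}$, and so $\log t\gtrsim\varepsilon^{-1/\gamma}$ for small $\varepsilon$.

It remains to construct a source. Take the tokens $\pm1$, write $X_{-j}$ for the $j$th most recent token, and let

$$\mathbb P(Y=1\mid X)=\frac12+\sum_{i\ge0}a_iX_{-2^i},\qquad a_i=c\,2^{-i\gamma/2},$$

with $c>0$ such that $\sum_ia_i\le\frac14$. This conditional law is continuous in the past, so a stationary source with this law exists (Keane, 1972).

All conditional probabilities lie in $[\frac14,\frac34]$. Given the earlier past, flipping the first token of a word changes its probability by a factor of at most $3\prod_i(1+8a_i)<\infty$. This proves Assumption 2.2. It also shows that each $X_{-j}$ has conditional variance bounded below given all the other past tokens.

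On $[\frac14,\frac34]$, the KL divergence is comparable to the squared difference, so

$$h_k-h\asymp\mathbb E\operatorname{Var}\Big(\sum_{2^i>k}a_iX_{-2^i}\ \Big|\ X_{-k},\dots,X_{-1}\Big).$$

This is at most $\big(\sum_{2^i>k}a_i\big)^2\lesssim k^{-\gamma}$. For the lower bound, let $i$ be the first index with $2^i>k$ and condition on all past tokens except $X_{-2^i}$. This gives $h_k-h\gtrsim a_i^2\gtrsim k^{-\gamma}$. ∎
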